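\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Hl}{\mathcal{H}_\ell}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\tV}{\widetilde{V}}

\begin{document}

\title{Gaussianization of spherical autoregressions with arbitrary isotropic noise}
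\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a uniformly stable spherical autoregression of order 1 can be randomized into a Gaussian one with the same autoregressive operator, without knowing the operator or the law of the noise. The innovations need only be independent, identically distributed and isotropic, with no vanishing multipole; no moment is required. On Sobolev classes of kernels with smoothness $s>1/2$, a sample of length $N$ yields a Gaussian sample of length $(1-o(1))N$, up to a vanishing error in total variation. For $s<1/2$, no such randomization yields even a fixed fraction of $N$. For power-law eigenvalues, on compact parameter sets and with up to $\exp(N^{1/4})$ multipoles, we obtain a randomized estimator which is asymptotically normal at the Gaussian Cram\'er--Rao bound, uniformly over the noise.
\end{abstract}

\maketitle

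\section{Introduction}\label{sec:intro}

In this paper, we ask how much of the inference on spherical autoregressions depends on the assumption that the noise is Gaussian.

The spherical autoregressive model of order 1, or SPHAR(1), of Caponera and Marinucci \cite{CM21} is the recursion
\begin{equation}\label{eq:model}
T(x,t)=\Phi T(\cdot,t-1)(x)+Z(x,t),\qquad x\in\Stwo .
\end{equation}
The innovations $Z(\cdot,t)$ are independent copies of an isotropic random field. The operator $\Phi$ acts as multiplication by a number $\phi_\ell$ on the space $\Hl$ of spherical harmonics of degree $\ell$. Projecting on $\Hl$ gives
\begin{equation}\label{eq:ar}
T_\ell(t)=\phi_\ell T_\ell(t-1)+Z_\ell(t).
\end{equation}
Caponera and Durastanti \cite{CD21} studied the parametric family
\begin{equation}\label{eq:power}
\phi_\ell=G\ell^{-\alpha},\qquad \ell\geq1.
\end{equation}
For $\alpha>1$ and Gaussian noise with a power-law spectrum, they proved that nonlinear least squares is consistent and that the estimator of $\alpha$ is asymptotically normal at the rate $\sqrt N$.

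If $Z$ is Gaussian, the $2\ell+1$ coordinates of \eqref{eq:ar} are independent scalar autoregressions, so that $N$ time steps are worth $N(2\ell+1)$ observations on $\phi_\ell$. This fact underlies \cite{CM21,CD21}, the LASSO theory of \cite{CDV21}, and the ridge and minimax theory of Durastanti and Vidotto \cite{DV26}. It is special to the Gaussian case, because independence of the harmonic coefficients essentially characterizes Gaussian fields among isotropic ones \cite{BM07}. For instance, if $Z(\cdot,t)$ is a fixed function rotated at random, all its coefficients are determined by three random angles. In \cite[Remark 3.3]{DV26} it is shown that some of the basic bounds deteriorate for non-Gaussian isotropic noise. A non-Gaussian theory is left aside there, as one that would call for conditions on fourth cumulants and on anti-concentration.

We show that isotropy is enough, provided that the data are first transformed. Assume that $|\phi_\ell|\le\rho<1$ and that no component $Z_\ell$ vanishes with positive probability. We construct a Markov kernel, which does not depend on $\phi$ or on the law of the noise, and which maps the harmonic coefficients observed at times $0,\dots,N$ to a synthetic sample of length $n=(1-o(1))N$. The synthetic sample is close in total variation to a stationary \emph{Gaussian} SPHAR(1) sample with the same $\phi$. The requirement on $\phi$ is that it lie within Hilbert--Schmidt distance $o(N^{-1/2})$ of a given linear space of dimension at most $N/(\log N)^{22}$ (Theorem \ref{th:main}). For such classes, any estimator, test or confidence region designed for Gaussian noise can be applied to the synthetic sample, and it keeps its Gaussian law asymptotically.

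The bound on the dimension is sharp up to logarithms: no such kernel exists on the coordinate spaces of dimension much larger than $N\log N$ (Theorem \ref{th:converse}). For Sobolev classes of autoregressive kernels, the two results place the threshold at smoothness $1/2$ (Corollary \ref{cor:sob}). For the family \eqref{eq:power}, with $(G,\alpha)$ in a compact set on which $0<|G|<1$ and $\alpha\ge0$, and with $L\le\exp(N^{1/4})$ multipoles, we obtain a randomized estimator which attains the Gaussian Cram\'er--Rao bound uniformly over the noise (Theorem \ref{th:param}). When $\alpha<1$, its rate for $\alpha$ is $\sqrt N L^{1-\alpha}$.

These are comparisons of experiments in the sense of Le Cam \cite{LC86}. The threshold $1/2$ is familiar from regression and density estimation \cite{BL96,Nus96,BZ98}; see \cite{Kro25} for regression on spheres. Among the closest earlier results, Grama and Neumann \cite{GN06} treat scalar nonparametric autoregression with a given noise density. Cai and Zhou \cite{CZ09} reduce scalar regression with unknown symmetric errors to Gaussian regression through local medians, and Lou, Bresler and Pananjady \cite{LBP24} give kernels for specific location families. In our setting the noise is infinite-dimensional, its coordinates are dependent, and it need not have a density, a moment or a sign symmetry.

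The proof combines two devices. Schur orthogonality gives self-normalized scores which are uncorrelated across multipoles and obey the Gaussian variance bound, whatever the noise. Resampling by random rotations, followed by a Skorokhod embedding, then tells us which Gaussian vector to add in order to make their sum Gaussian. We borrow the use of exchangeability for serial correlations from \cite{DR85}, and the measurement of time by observed information from \cite{LS83}. Martingale embeddings and the completion of a quadratic variation by Gaussian noise are known tools for high-dimensional central limit theorems, see \cite{EMZ20,BO18}.

Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:main} states the main results and derives them from five lemmas, which are proved in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for Euclidean norms, including the $L^2$ norm on $\Hl$, and $x^{\otimes2}=xx^\top$. Let $d_\ell=2\ell+1=\dim\Hl$. For a sequence $v=(v_\ell)_{1\le\ell\le L}$ we set
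\[
\|v\|^2=\sum_{\ell=1}^L d_\ell v_\ell^2 .
\]
This is the squared Hilbert--Schmidt norm of the isotropic operator with eigenvalues $v_\ell$, and $\dist$ always refers to it. Matrix norms are written $\|\cdot\|_\op$ and $\|\cdot\|_\HS$, and $\preceq$ is the order of quadratic forms. The letter $C$ denotes constants that depend only on the number $\rho$ below, unless otherwise stated.

The group $SO(3)$ acts orthogonally on each $\Hl$. Let $R$ be a Haar distributed rotation, let $\ell,\ell'\ge1$, and take $u,v\in\Hl$ and $u',v'\in\mathcal H_{\ell'}$. The Schur orthogonality relations (see \cite{MP11}) read
\begin{equation}\label{eq:schur}
\Ex\langle Ru,v\rangle=0,\qquad
\Ex\big[\langle Ru,v\rangle\langle Ru',v'\rangle\big]=
\begin{cases}\langle u,u'\rangle\langle v,v'\rangle/d_\ell,&\ell=\ell',\\ 0,&\ell\ne\ell'.\end{cases}
\end{equation}
The first relation fails for $\ell=0$, and the monopole is excluded throughout.

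\begin{condition}\label{cond:model}
The recursion \eqref{eq:ar} holds for $t\ge1$, and $|\phi_\ell|\le\rho$ for a known $\rho\in(0,1)$. The innovations $Z(\cdot,t)$, $t\geq1$, are independent and identically distributed in $L^2(\Stwo)$. Their law is invariant under rotations, and $\Pr(Z_\ell(t)=0)=0$ for each $\ell\ge1$. The initial field $T(\cdot,0)$ is independent of the innovations and is otherwise arbitrary.
\end{condition}

Let $\nu$ stand for the pair formed by the noise law and the initial law. Suprema over $\nu$ run over all the pairs allowed by Condition \ref{cond:model}. The observations are
\[
\{T_\ell(t):\ 1\le\ell\le L,\ 0\le t\le N\},
\]
and $\PP^N_{\phi,\nu}$ is their law. The number $L$ is finite unless we say otherwise.

We write $\GG^n_\phi$ for the law of the same array, with $n$ in place of $N$, when the process is stationary and Gaussian and the coordinates of the $Z_\ell(t)$ are independent $\Nor(0,1)$ variables. Multiplying the $\ell$th component by a positive constant gives any other noise spectrum. When $L=\infty$, such a rescaling by a fixed summable spectrum is understood. If $K$ is a Markov kernel, $K\PP$ is the law of its output when its input has law $\PP$.

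\begin{remark}
The vector $Z_\ell(t)$ need not be spherically symmetric in $\reals^{2\ell+1}$, since only a three-dimensional group acts on it. It need not even have the same law as $-Z_\ell(t)$. The dependence among multipoles is restricted by nothing except isotropy.
\end{remark}

We use three standard facts. First, in any dimension,
\begin{equation}\label{eq:tv}
\dtv\big(\Nor(a,vI),\Nor(b,vI)\big)\le |a-b|/\sqrt v .
\end{equation}
Second, if $g:\reals\to\reals$ is Lipschitz and $A,B$ are symmetric matrices, then
\begin{equation}\label{eq:lip}
\|g(A)-g(B)\|_\HS\le \operatorname{Lip}(g)\,\|A-B\|_\HS .
\end{equation}
Third, let $A_j$ be symmetric martingale differences of size $d\times d$, with $\|A_j\|_\op\le b$ and $\|\sum_j\Ex[A_j^2\mid\text{past}]\|_\op\le v$ almost surely. The matrix Freedman inequality \cite[Theorem 1.2]{Tro11} states that, for $x>0$,
\begin{equation}\label{eq:freedman}
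\Pr\Big(\lambda_{\max}\Big(\sum_jA_j\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\end{equation}

\section{Gaussianization and efficient estimation}\label{sec:main}

The basic statistic of this section is a self-normalized least squares score, computed on a block of observations. Put $\rho_1=(1+\rho)/2$. Let $M\ge2$, let $x_0,\dots,x_M\in\Hl$ be not all zero, and let $|\psi|\le\rho_1$. Define
\begin{align*}
&e_0=x_0,\qquad e_t=x_t-\psi x_{t-1}\quad(1\le t\le M),\\
&c_s=\sum_{i=0}^{M-s-1}\psi^{2i},\qquad \bar c=\frac1M\sum_{s=1}^Mc_s,\qquad
Q(\psi)=c_0|e_0|^2+\bar c\sum_{t=1}^M|e_t|^2,
\end{align*}
with $c_M=0$. For $R=(R_1,\dots,R_M)\in SO(3)^M$, and with $R_0$ equal to the identity, set
\begin{equation}\label{eq:U}
U_\ell^R(\psi)=\frac1{Q(\psi)}\sum_{0\le s<t\le M}\psi^{t-s-1}\langle R_te_t,R_se_s\rangle .
\end{equation}
The same $R$ is used at all multipoles. When every $R_t$ is the identity we drop the superscript, and the sum in \eqref{eq:U} reduces to $\sum_{t=1}^M\langle x_t-\psi x_{t-1},x_{t-1}\rangle$. Integration over independent Haar rotations $R_1,\dots,R_M$, with the data held fixed, is denoted by $\Ex_R$.

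\begin{lemma}\label{lem:block}
The following statements hold, with constants independent of $M$ and $\ell$.
\begin{enumerate}
\item[(i)] $U^R_\ell$ and its first two derivatives in $\psi$ are bounded by $C$.
\item[(ii)] Under $\Ex_R$, the variables $U^R_\ell(\psi_\ell)$, $\ell\geq1$, are centred and uncorrelated for any choice of the $\psi_\ell$, and
$\Ex_R(U^R_\ell)^2+\Ex_R(\partial_\psi U^R_\ell)^2\le C/d_\ell$.
\item[(iii)] Let $x_t=T_\ell(t_0+t)$ under Condition \ref{cond:model}, and condition on the observations up to time $t_0$. Then the $U_\ell(\phi_\ell)$ are centred and uncorrelated, and
\[
\Ex\, U_\ell(\phi_\ell)^2\le\Big(1+\frac CM\Big)\frac{1-\phi_\ell^2}{Md_\ell}.
\]
Moreover, $-U_\ell'(\phi_\ell)=\mu_\ell+\zeta_\ell$, where $\mu_\ell$ depends on the data only through $|T_\ell(t_0)|$ and the norms $|Z_\ell(t_0+t)|$, and
\[
0\le\mu_\ell\le C,\qquad \Ex\mu_\ell=1,\qquad|\Ex\zeta_\ell|\le\frac C{Md_\ell},\qquad\Ex\zeta_\ell^2\le\frac C{d_\ell}.
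\]
\end{enumerate}
\end{lemma}

The weights in $Q$ are chosen so that $\Ex\mu_\ell=1$ holds exactly, for every noise law.

\subsection{Gaussianization}

The complexity of the parameter set enters through the following condition.

\begin{condition}\label{cond:dim}
$V$ is a linear subspace of $\reals^L$ of dimension at most $k$, where $k\ge1$ is an integer, and the number $\lambda$ satisfies
\[
\log N\le\lambda\le(N/k)^{1/22}.
\]
\end{condition}

Thus any $k\le N/(\log N)^{22}$ is allowed, and there is no restriction on $L$. We have not tried to optimize the exponent.

\begin{theorem}\label{th:main}
Under Conditions \ref{cond:model} and \ref{cond:dim}, and for $N\ge C$, there are an integer $n\in[(1-C/\lambda)N,N]$ and a Markov kernel $K$, depending only on $\rho,N,k,\lambda$ and $V$, such that
\[
\sup_\nu\ \dtv\big(K\PP^N_{\phi,\nu},\GG^n_\phi\big)\le C\Big(\frac1\lambda+\sqrt N\dist(\phi,V)\Big)
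\qquad\text{for all }\phi\in[-\rho,\rho]^L .
\]
\end{theorem}

\begin{remark}
Fix a class $\mathcal F\subset[-\rho,\rho]^L$ and a decision problem about $\phi$ with loss in $[0,1]$. Let $\mathcal R_N$ be the minimax risk of randomized procedures over $\phi\in\mathcal F$ and all $\nu$. Let $\mathcal R^{\GG}_N$ be the minimax risk in the Gaussian model with known spectrum. Then
\[
\mathcal R^{\GG}_N\le\mathcal R_N\le\mathcal R^{\GG}_n+C\Big(\frac1\lambda+\sqrt N\sup_{\phi\in\mathcal F}\dist(\phi,V)\Big).
\]
When the last term vanishes, Gaussian noise is therefore least favourable in all such problems at once, up to a vanishing fraction of the sample. The theorem concerns procedures applied to the output of $K$. It makes no claim about the same procedures applied to the raw data.
\end{remark}

As is usual in Le Cam theory (see \cite{Nus96}), the construction starts from a preliminary estimator. Put $\varepsilon=\sqrt N\dist(\phi,V)$. We may assume that $\varepsilon\le1$, since otherwise there is nothing to prove. Let
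\[
V_1=\{v\in\reals^L:v_\ell=0\text{ for }\ell>k\},\qquad V_2=\{(v_\ell\mathbf 1_{\ell>k})_{\ell\le L}:v\in V\},\qquad\tV=V_1\oplus V_2 .
\]
Then $V\subset\tV$ and $\dim\tV\le2k$. Let $N_0=\lfloor N/\lambda\rfloor$.

\begin{lemma}\label{lem:pilot}
There is an estimator $\tphi\in\tV\cap[-\rho_1,\rho_1]^L$, based on the observations up to time $N_0$, such that $\delta=\phi-\tphi$ satisfies
\begin{equation}\label{eq:pilot}
\|\delta\|\le\lambda^2\sqrt{k/N}\le\lambda^{-9},\qquad|\delta|\le\lambda^2/\sqrt N
\end{equation}
with probability at least $1-C/\lambda$.
\end{lemma}

We now condition on the observations up to time $N_0$ and assume \eqref{eq:pilot}. Set
\[
M=\lceil\lambda^4\rceil,\qquad J=\lfloor(N-N_0)/M\rfloor,\qquad\beta=\lambda^4\sqrt k,
\]
and choose the integer $q$ so that $r=2^q\in[\lambda,2\lambda)$. Note that $(1-2/\lambda)N\le JM\le N$. For $1\le j\le J$, the $j$th block consists of the times $N_0+(j-1)M,\dots,N_0+jM$, and $U^R_{j,\ell}$ is the statistic \eqref{eq:U} on that block. Put
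\[
\omega_\ell=\sqrt{d_\ell/(1-\tphi_\ell^2)},\qquad h=(\omega_\ell\delta_\ell)_{\ell\le L},
\]
and let $\Pi$ be the Euclidean projection onto $\{(\omega_\ell v_\ell)_{\ell\le L}:v\in\tV\}$. Since $\tphi\in\tV$ and $V\subset\tV$,
\begin{equation}\label{eq:proj}
\sqrt N\,|h-\Pi h|\le C\varepsilon .
\end{equation}

We project the scores and truncate them smoothly. For $x\in\reals^L$, let $\chi(x)=(1+|x|^2/\beta^2)^{-1/2}$ and $f(x)=\chi(x)x$. For $\psi\in[-\rho_1,\rho_1]^L$, let
\[
X_j^R(\psi)=\Pi\big(\omega_\ell U^R_{j,\ell}(\psi_\ell)\big)_{\ell\le L},\qquad p_j(\psi)=\Ex_R\,\chi\big(X^R_j(\psi)\big).
\]
Lemma \ref{lem:block}(ii) gives, for all data,
\begin{equation}\label{eq:orbit}
\Ex_RX_j^R(\psi)^{\otimes2}\preceq C\Pi,\qquad\Ex_R|X_j^R(\psi)|^2\le Ck,\qquad1-C\lambda^{-8}\le p_j(\psi)\le1 .
\end{equation}
Let $R^{j,1}$ be the identity of $SO(3)^M$, and let the $R^{j,i}$, $2\le i\le r$, be independent Haar elements of $SO(3)^M$. Define
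\[
\xi_{j,i}(\psi)=\frac{f\big(X_j^{R^{j,i}}(\psi)\big)}{p_j(\psi)},\qquad
\bar\xi_{j,a}=2^{-a}\sum_{i\le2^a}\xi_{j,i},\qquad
D_{j,a}=\frac{\sqrt N}J\,\frac r{r-1}\big(\bar\xi_{j,a-1}-\bar\xi_{j,a}\big),
\]
where $0\le a\le q$ in the second formula and $1\le a\le q$ in the third. Thus $\xi_{j,1}$ is the observed score, and the other $\xi_{j,i}$ are computed from randomly rotated residuals.

Finally, let $\tau$ be the exit time of a standard Brownian motion from $(-1,1)$. Recall that $\Ex\tau=1$ and $\Ex e^\tau<\infty$. Draw independent copies $\tau_{j,a}$ of $\tau$, and set
\begin{align}
S(\psi)&=\sum_{j,a}D_{j,a}(\psi)=\frac{\sqrt N}J\sum_{j=1}^J\Big(\xi_{j,1}(\psi)-\frac1{r-1}\sum_{i=2}^r\xi_{j,i}(\psi)\Big),\label{eq:S}\\
\Sigma(\psi)&=\sum_{j,a}\tau_{j,a}D_{j,a}(\psi)^{\otimes2}.\notag
\end{align}

A sequence of random vectors is called \emph{conditionally symmetric} if each term has a symmetric conditional law given the preceding ones. The first of the next three lemmas is general. The other two describe $S$ and $\Sigma$ at the true and at the estimated parameter.

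\begin{lemma}\label{lem:complete}
Let $D_1,\dots,D_m$ be conditionally symmetric vectors in $\reals^L$. Let $\tau_1,\dots,\tau_m$ be copies of $\tau$ and let $\gamma\sim\Nor(0,I)$, all independent of each other and of the $D_i$. Put $\Sigma=\sum_i\tau_iD_i^{\otimes2}$. Then, for every $\sigma>0$,
\[
\dtv\Big(\mathcal L\Big(\sum_iD_i+(\sigma^2I-\Sigma)_+^{1/2}\gamma\Big),\Nor(0,\sigma^2I)\Big)\le\Pr\big(\|\Sigma\|_\op>\sigma^2\big),
\]
where $\mathcal L$ denotes the law and $(\cdot)_+$ the positive part of a symmetric matrix.
\end{lemma}

\begin{lemma}\label{lem:true}
The vectors $D_{j,a}(\phi)$, listed by increasing $j$ and then by decreasing $a$, are conditionally symmetric. There is a constant $C_0=C_0(\rho)$ such that
\[
\Pr\big(\|\Sigma(\phi)\|_\op>1+C_0/\lambda\big)\le C/\lambda .
\]
\end{lemma}

\begin{lemma}\label{lem:perturb}
Let $\mathcal E^2=\sum_{j,a}\tau_{j,a}|D_{j,a}(\tphi)-D_{j,a}(\phi)|^2$. Then
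\[
\Ex\big|S(\tphi)-S(\phi)-\sqrt N\,\Pi h\big|\le C\lambda^{-2},\qquad\Ex\,\mathcal E^2\le C\lambda^{-13}.
\]
\end{lemma}

Let $\sigma^2=1+(C_0+1)/\lambda$ and $g(x)=\max(\sigma^2-x,1/\lambda)^{1/2}$. With independent standard Gaussian vectors $\gamma,\gamma'$ in $\reals^L$, define
\[
\Xi=S(\tphi)+g\big(\Sigma(\tphi)\big)\gamma+\lambda^{-1/2}\gamma',\qquad
\widehat\phi_\ell=\tphi_\ell+\frac{\Xi_\ell}{\sqrt N\omega_\ell},\qquad
b_\ell=\frac{N\omega_\ell^2}{\sigma^2+1/\lambda}.
\]
These quantities are computed from the data and from auxiliary randomness alone.

\begin{proposition}\label{prop:seq}
Assume Conditions \ref{cond:model} and \ref{cond:dim}, with $N\ge C$ and $\varepsilon\le1$. Given the observations up to time $N_0$, and on the event \eqref{eq:pilot}, the law of $\widehat\phi$ is within total variation distance $C(1/\lambda+\varepsilon)$ of $\bigotimes_{\ell\le L}\Nor(\phi_\ell,1/b_\ell)$.
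\end{proposition}

\begin{proof}
Consider the unobservable vector
\[
\Xi^0=\sqrt N\,\Pi h+S(\phi)+g\big(\Sigma(\phi)\big)\gamma+\lambda^{-1/2}\gamma'
\]
and the event $\Omega_0=\{\|\Sigma(\phi)\|_\op\le1+C_0/\lambda\}$. On $\Omega_0$ we have $g(\Sigma(\phi))=(\sigma^2I-\Sigma(\phi))^{1/2}$. By Lemmas \ref{lem:complete} and \ref{lem:true}, the law of $\Xi^0$ is within $C/\lambda$ of $\Nor(\sqrt N\Pi h,(\sigma^2+1/\lambda)I)$.

Write $\Sigma(\psi)=A(\psi)A(\psi)^\top$, where $A(\psi)$ has columns $\sqrt{\tau_{j,a}}D_{j,a}(\psi)$. Then $\|A(\tphi)-A(\phi)\|_\HS=\mathcal E$, and hence
\[
\|\Sigma(\tphi)-\Sigma(\phi)\|_\HS\le2\|\Sigma(\phi)\|_\op^{1/2}\,\mathcal E+\mathcal E^2 .
\]
Since $\operatorname{Lip}(g)\le\sqrt\lambda$, inequality \eqref{eq:lip} and Lemma \ref{lem:perturb} give $\Ex[|\Xi-\Xi^0|\mathbf 1_{\Omega_0}]\le C\lambda^{-2}$. The difference $\Xi-\Xi^0$ does not involve $\gamma'$. Conditioning on all the other variables and using \eqref{eq:tv}, we obtain
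\[
\dtv\big(\mathcal L(\Xi),\mathcal L(\Xi^0)\big)\le\Pr(\Omega_0^c)+C\lambda^{-3/2}\le C/\lambda .
\]
By \eqref{eq:proj} and \eqref{eq:tv}, replacing the mean $\sqrt N\Pi h$ by $\sqrt Nh$ costs at most $C\varepsilon$. The claim follows after rescaling the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:pilot} and Proposition \ref{prop:seq}, we may assume that \eqref{eq:pilot} holds and that the $\widehat\phi_\ell$ are independent with laws $\Nor(\phi_\ell,1/b_\ell)$. It remains to generate an autoregression from them.

Add to $u\mapsto u\widehat\phi_\ell$ an independent Brownian bridge on $[0,b_\ell]$. The result is a Brownian motion $W_\ell$ with drift $\phi_\ell$, observed on $[0,b_\ell]$. For each $\ell$, independently, draw $y_0\sim\Nor(0,(1-\tphi_\ell^2)^{-1}I)$ in $\Hl$ and put $u_0=0$. For $t=1,\dots,n$, define
\[
u_t=u_{t-1}+|y_{t-1}|^2,\qquad
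y_t=\frac{W_\ell(u_t)-W_\ell(u_{t-1})}{|y_{t-1}|^2}\,y_{t-1}+\gamma_t^\perp ,
\]
where $\gamma_t^\perp$ is a fresh standard Gaussian vector in the hyperplane of $\Hl$ orthogonal to $y_{t-1}$. The output of $K$ at multipole $\ell$ is $(y_0,\dots,y_n)$. If some $u_t$ exceeds $b_\ell$, the output is arbitrary.

For the analysis, extend $W_\ell$ to the whole half-line. Given the past, the increment $W_\ell(u_t)-W_\ell(u_{t-1})$ has law $\Nor(\phi_\ell|y_{t-1}|^2,|y_{t-1}|^2)$. Hence the vectors $y_t-\phi_\ell y_{t-1}$ are independent and standard Gaussian. The Kullback--Leibler divergence between our initial law and the stationary one, summed over $\ell$, is at most $C\|\delta\|^2$. By Pinsker's inequality, the extended construction is within $C\lambda^{-9}$ of $\GG^n_\phi$.

Under $\GG^n_\phi$, the variable $u_n=\sum_{t<n}|y_t|^2$ has mean $nd_\ell/(1-\phi_\ell^2)$. It is the squared norm of a Gaussian vector of dimension $nd_\ell$ whose covariance has norm at most $C$. Its fourth central moment is therefore at most $C(Nd_\ell)^2$. By \eqref{eq:pilot}, $b_\ell\ge(1-C/\lambda)Nd_\ell/(1-\phi_\ell^2)$. If $n=\lfloor(1-C_1/\lambda)N\rfloor$ with $C_1=C_1(\rho)$ large enough, then $b_\ell-\Ex u_n\ge Nd_\ell/\lambda$. The probability that $u_n>b_\ell$ for some $\ell$ is thus at most
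\[
\sum_{\ell\ge1}\frac{C\lambda^4}{(Nd_\ell)^2}\le\frac C\lambda .
\]
Outside this event the extension of $W_\ell$ is never used, and the proof is complete.
\end{proof}

\subsection{Sharpness}

We now show that the dimension in Theorem \ref{th:main} cannot be raised by more than a logarithmic factor. Let $\phi^{(\ell)}$ be the sequence whose $\ell$th entry is $(Nd_\ell)^{-1/2}$ and whose other entries are zero.

\begin{theorem}\label{th:converse}
Suppose that $k_N/(N\log N)\to\infty$ and $k_N\le L\le\infty$. Let $\mathcal F_N$ contain $0$ and $\phi^{(1)},\dots,\phi^{(k_N)}$. If $n\ge cN$ for some fixed $c>0$, then
\[
\liminf_{N\to\infty}\ \inf_K\ \sup_{\phi\in\mathcal F_N}\ \sup_\nu\ \dtv\big(K\PP^N_{\phi,\nu},\GG^n_\phi\big)>0,
\]
where the infimum runs over all Markov kernels.
\end{theorem}

The idea is that a successful kernel must produce an output correlated with $k_N$ scores of the input. For some isotropic noises, these scores range over a set of entropy $O(N\log N)$, which is too small for such a correlation.

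\begin{proof}[Proof of Theorem \ref{th:converse}]
We may assume that $k=k_N\le N^2$, that $c\le1$ and that $n=\lceil cN\rceil$. Let $K=K_N$ be any sequence of kernels, and let $\Delta$ denote the double supremum in the statement. For an input $x$, put
\[
s_\ell=(Nd_\ell)^{-1/2}\sum_{t=1}^N\langle x_\ell(t),x_\ell(t-1)\rangle .
\]
Let $\epsilon_\ell\in\{-1,1\}$ be the sign of the corresponding sum for the output.

First take a Gaussian input, and write $\Ex_0$ for expectation when the input has law $\GG_0^N$. The likelihood ratio $\Lambda_\ell$ of $\GG^N_{\phi^{(\ell)}}$ with respect to $\GG^N_0$ satisfies
\[
\log\Lambda_\ell=s_\ell-\frac1{2Nd_\ell}\sum_{t=1}^{N-1}|x_\ell(t)|^2+\frac{d_\ell}2\log\Big(1-\frac1{Nd_\ell}\Big).
\]
Under $\GG^N_0$, uniformly in $\ell$, this equals $s_\ell-1/2+o_p(1)$, and $s_\ell$ converges in law to $\eta\sim\Nor(0,1)$. The same expansion for length $n$, together with Le Cam's third lemma, shows that the mean of $\epsilon_\ell$ under $\GG^n_{\phi^{(\ell)}}$ tends to $\kappa=\Pr(|\eta|\le\sqrt c)>0$. Therefore, uniformly in $\ell\le k$,
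\[
\Ex_0[\epsilon_\ell\Lambda_\ell]\ge\kappa-2\Delta-o(1).
\]
Choose $B\geq1$ with $\Ex(e^{\eta-1/2}-B)_+\le\kappa/2$, and let $H(s)=\min(e^{s-1/2},B)$. Since $\Ex_0\Lambda_\ell=1=\Ex e^{\eta-1/2}$, bounded convergence gives $\Ex_0|\Lambda_\ell-H(s_\ell)|\le\kappa/2+o(1)$. The statistic $\Gamma=k^{-1}\sum_{\ell\le k}\epsilon_\ell H(s_\ell)$ thus satisfies
\begin{equation}\label{eq:lower}
\Ex_0\Gamma\ge\kappa/2-2\Delta-o(1).
\end{equation}

Next, let $w=(w_1,\dots,w_{N^3})$ be independent copies of the Gaussian innovation. Given $w$, define $\nu_w$ by letting the innovations and the initial field have the law of $Rw_i$, with $i$ uniform and $R$ an independent Haar rotation. For almost every $w$, Condition \ref{cond:model} holds. Take $\phi=0$. The $N+1$ indices drawn are distinct with probability $1-O(1/N)$, so the average of $\PP^N_{0,\nu_w}$ over $w$ is within $O(1/N)$ of $\GG^N_0$. By Markov's inequality, with probability tending to one, all the components of degree $\ell\le k$ of all the $w_i$ have norm at most $N^4$. Since $|\Gamma|\le B$, there is a fixed $w$ with this property for which the mean of $\Gamma$ under the input $\PP^N_{0,\nu_w}$ also satisfies \eqref{eq:lower}.

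For this $w$, the input is a function of $N+1$ indices and $N+1$ rotations. A rotation through an angle $\vartheta$ moves $v\in\Hl$ by at most $\ell\vartheta|v|$. Replace each rotation by the nearest point of a net of $SO(3)$ with mesh $N^{-12}$ and cardinality $O(N^{36})$. This changes each $s_\ell$, $\ell\le k$, by at most $2/N$. Hence $(H(s_\ell))_{\ell\le k}$ is within $2B/N$, coordinatewise, of a point of a deterministic set $\mathcal G\subset[0,B]^k$ with $\log\#\mathcal G=O(N\log N)$. It follows that
\[
\Gamma\le\max_{v\in\mathcal G}\frac1k\sum_{\ell\le k}\epsilon_\ell v_\ell+\frac{2B}N .
\]
The maximum is a function of the output alone, and it is bounded by $B$ in absolute value. Under $\GG^n_0$ the $\epsilon_\ell$ are independent symmetric signs, so its mean is at most $B(2\log\#\mathcal G/k)^{1/2}=o(1)$. Under $K\PP^N_{0,\nu_w}$ its mean is therefore at most $2B\Delta+o(1)$. Comparison with \eqref{eq:lower} gives $\liminf\Delta\ge\kappa/(4B+4)$.
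\end{proof}

Consider now the Sobolev classes
\[
\mathcal F(s,A)=\Big\{\phi:\ \sup_\ell|\phi_\ell|\le\rho,\quad\sum_{\ell\ge1}(2\ell+1)\ell^{2s}\phi_\ell^2\le A^2\Big\},\qquad s,A>0 .
\]

\begin{corollary}\label{cor:sob}
Let $L=\infty$ and assume Condition \ref{cond:model}. There are integers $n\ge(1-C/\log N)N$ and kernels $K_N$, not depending on $s$ or $A$, such that
\[
\sup_{\phi\in\mathcal F(s,A)}\ \sup_\nu\ \dtv\big(K_N\PP^N_{\phi,\nu},\GG^n_\phi\big)\longrightarrow0
\]
whenever $s>1/2$. If $s<1/2$, this quantity stays bounded away from zero for every choice of kernels and every $n$ with $\liminf n/N>0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to the first $k=\lfloor N/(\log N)^{22}\rfloor$ multipoles, with $V=\reals^k$ and $\lambda=\log N$. For $\ell>k$, output independent standard Gaussian vectors. On these multipoles the Kullback--Leibler divergence from the target is at most
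\[
CN\sum_{\ell>k}d_\ell\phi_\ell^2\le CA^2Nk^{-2s},
\]
which tends to zero if $s>1/2$. If $s<1/2$, then for large $N$ the class contains $\phi^{(\ell)}$ for all $\ell\le N(\log N)^2$, and Theorem \ref{th:converse} applies.
\end{proof}

\begin{remark}
The case $s=1/2$ is not settled here. Theorem \ref{th:converse} concerns a single kernel which has to work for all noise laws. It does not say that a specific estimation problem becomes harder below the threshold.
\end{remark}

\subsection{Efficient estimation in the parametric setting}

We return to the family \eqref{eq:power}.

\begin{condition}\label{cond:param}
The eigenvalues are $\phi_\ell=G\ell^{-\alpha}$, with $G_{\min}\le|G|\le\rho$ and $0\le\alpha\le\alpha_{\max}$, where $G_{\min}>0$ and $\alpha_{\max}<\infty$ are known. The truncation level $L=L_N$ satisfies $L\ge2$ and $\log L\le N^{1/4}$.
\end{condition}

The bound on $L$ follows, for large $N$, from the condition $(\log L_N)^2/\sqrt N\to0$ of \cite{CD21}. Put $\theta=(\log|G|,\alpha)^\top$ and $u_\ell=(1,-\log\ell)^\top$, and let
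\[
\mathcal I_L=\sum_{\ell=1}^Lw_\ell\,u_\ell^{\otimes2},\qquad w_\ell=\frac{(2\ell+1)\phi_\ell^2}{1-\phi_\ell^2}.
\]
The matrix $N\mathcal I_L$ is the Fisher information on $\theta$ carried by $N$ transitions of the stationary Gaussian model with known noise spectrum.

\begin{theorem}\label{th:param}
Under Conditions \ref{cond:model} and \ref{cond:param}, there is a randomized estimator $\widehat\theta_N$ such that, as $N\to\infty$,
\[
\sup_{G,\alpha}\ \sup_\nu\ \dtv\Big(\mathcal L\big((N\mathcal I_L)^{1/2}(\widehat\theta_N-\theta)\big),\Nor(0,I_2)\Big)\longrightarrow0 .
\]
The sign of $G$ is recovered with probability tending to one, uniformly over the same range.
\end{theorem}

\begin{remark}
The asymptotic variance of $\widehat\alpha_N$ is $(N\mathcal V_L)^{-1}$, where
\[
\mathcal V_L=\min_{y\in\reals}\sum_{\ell\le L}w_\ell(\log\ell-y)^2\asymp
\begin{cases}1,&\alpha>1,\\(\log L)^3,&\alpha=1,\\L^{2-2\alpha},&\alpha<1,\end{cases}
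\]
for fixed $(G,\alpha)$ and $L\to\infty$. No feature of the noise appears in it. In the range $\alpha\le1$, which is not covered by \cite{CD21}, a higher resolution improves the rate, even when the noise is a single function rotated at random.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:param}]
Here constants may also depend on $G_{\min}$ and $\alpha_{\max}$. Take $\lambda=\log N$ and
\[
k=\big\lceil e^2(\alpha_{\max}+2)\log(LN)\big\rceil=O(N^{1/4}).
\]
Let $V$ be the space of polynomials in $\log\ell$ of degree less than $k$. Condition \ref{cond:dim} holds for large $N$. The Taylor remainder of $e^{-\alpha\log\ell}$ is at most $(\alpha\log L)^k/k!\le e^{-k}$. Hence $\dist(\phi,V)\le(L+1)e^{-k}\le1/N$. By Lemma \ref{lem:pilot} and Proposition \ref{prop:seq}, we may assume that \eqref{eq:pilot} holds and that the $\widehat\phi_\ell$ are independent with laws $\Nor(\phi_\ell,1/b_\ell)$.

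As a function of $\tphi$, select an admissible pair $(\bar G,\bar\alpha)$ such that $\bar\phi_\ell=\bar G\ell^{-\bar\alpha}$ satisfies
\[
\|\bar\phi-\tphi\|\le\lambda^2\sqrt{k/N},\qquad|\bar\phi-\tphi|\le\lambda^2/\sqrt N .
\]
The true pair qualifies, so such a pair exists. Let $\bar\theta$ be the corresponding value of $\theta$. Comparing $\bar\phi_\ell$ with $\phi_\ell$ at $\ell=1,2$ shows that, for large $N$, $\bar G$ has the sign of $G$ and $|\bar\theta-\theta|\le C\lambda^2/\sqrt N$. Thus $v_\ell=u_\ell^\top(\theta-\bar\theta)$ satisfies $\max_\ell|v_\ell|\le C\lambda^2N^{-1/4}$. We can write
\[
\phi_\ell=\bar\phi_\ell e^{v_\ell}=\bar\phi_\ell+\bar\phi_\ell u_\ell^\top(\theta-\bar\theta)+\varrho_\ell,\qquad|\varrho_\ell|\le C|v_\ell|\,|\phi_\ell-\bar\phi_\ell|,
\]
so that $\sqrt N\|\varrho\|\le C\lambda^4N^{-1/4}\sqrt k\to0$. Define
\[
\bar{\mathcal I}=\sum_{\ell\le L}b_\ell\bar\phi_\ell^2u_\ell^{\otimes2},\qquad
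\widehat\theta_N=\bar\theta+\bar{\mathcal I}^{-1}\sum_{\ell\le L}b_\ell\bar\phi_\ell\,(\widehat\phi_\ell-\bar\phi_\ell)\,u_\ell .
\]
This weighted least squares estimator is Gaussian with covariance $\bar{\mathcal I}^{-1}$. Its bias, multiplied by $\bar{\mathcal I}^{1/2}$, has squared norm at most $\sum_\ell b_\ell\varrho_\ell^2\to0$. Finally, $b_\ell\bar\phi_\ell^2=(1+o(1))Nw_\ell$ uniformly in $\ell$. Hence $\bar{\mathcal I}=(1+o(1))N\mathcal I_L$ as quadratic forms, which proves the claim.
\end{proof}

\section{Proofs of the auxiliary results}\label{sec:aux}

We repeatedly use the following form of isotropy. Given the past of a block, its innovations satisfy
\begin{equation}\label{eq:inv}
\big(Z(\cdot,t_0+t)\big)_{1\le t\le M}\overset d=\big(R_tZ(\cdot,t_0+t)\big)_{1\le t\le M},
\end{equation}
where the $R_t$ are independent Haar rotations, independent of the data. Note also that, at $\psi=\phi_\ell$, the residuals are $e_t=Z_\ell(t_0+t)$ for $t\ge1$.

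\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $\mathcal S=\sum_{t=0}^M|x_t|^2$. The vector $(e_t)$ is obtained from $(x_t)$ by applying the identity minus $\psi$ times a shift. Hence
\begin{equation}\label{eq:comp}
(1-\rho_1)^2\mathcal S\le\sum_{t=0}^M|e_t|^2\le4\mathcal S,\qquad\sum_{t=0}^M|\partial_\psi e_t|^2\le\mathcal S,\qquad\partial^2_\psi e_t=0 .
\end{equation}
The functions $c_0$ and $\bar c$ take values in $[1/2,C]$, and their first two derivatives are bounded by $C$. Thus $Q\ge\mathcal S/C$ and $Q+|Q'|+|Q''|\le C\mathcal S$. The coefficients $\psi^{i-1}$, $i\ge1$, and their first two derivatives are summable, uniformly in $|\psi|\le\rho_1$. The Cauchy--Schwarz inequality at each lag then bounds the numerator of \eqref{eq:U}, and its first two derivatives, by $C\mathcal S$. This proves (i).

Consider terms of the form $\langle R_tu,R_sv\rangle$ with $s<t$. They are centred by \eqref{eq:schur}. If two such terms have different pairs of indices, some index $t\ge1$ occurs in exactly one of them. Integrating over $R_t$ shows that they are orthogonal. Two terms with the same pair and different multipoles are orthogonal by \eqref{eq:schur}. It follows that the $U_\ell^R$ are centred and uncorrelated, and that
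\begin{equation}\label{eq:var}
\Ex_R(U^R_\ell)^2=\frac1{d_\ell Q^2}\sum_{s<t}\psi^{2(t-s-1)}|e_t|^2|e_s|^2\le\frac C{d_\ell}.
\end{equation}
The derivative of the numerator consists of three sums of the same type, each with second moment at most $C\mathcal S^2/d_\ell$ by \eqref{eq:comp}. Since $|Q'/Q|\le C$, this proves (ii).

For (iii), take $\psi=\phi_\ell$. By \eqref{eq:inv}, the $U_\ell$ have the same joint law as the $U^R_\ell$, jointly with the norms of the residuals. So they are centred and uncorrelated. Put $z_0=|e_0|^2$ and $z=\sum_{t=1}^M|e_t|^2$, so that $Q=c_0z_0+\bar cz$. The innovations are exchangeable. Therefore, for distinct $s,t\ge1$,
\[
\Ex\big[|e_t|^2\mid z\big]=\frac zM,\qquad\Ex\big[|e_t|^2|e_s|^2\mid z\big]\le\frac{z^2}{M(M-1)}.
\]
The coefficients in \eqref{eq:var} add up to $c_0$ over the pairs with $s=0$, and to $M\bar c$ over the other pairs. Consequently
\[
\Ex U_\ell^2\le\frac1{d_\ell}\,\Ex\,\frac{c_0z_0z/M+\bar cz^2/(M-1)}{Q^2}
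\le\frac1{(M-1)d_\ell}\,\Ex\frac zQ\le\frac1{(M-1)\bar c\,d_\ell}.
\]
The variance bound follows from $\bar c\ge1/2$ and $\bar c\ge(1-C/M)/(1-\psi^2)$.

The numerator of $U_\ell$ has derivative $-\sum_{t<M}|x_t|^2$. Also, $Q'=c_0'z_0+\bar c\,'z-2\bar c\,QU_\ell$. From $x_t=\sum_{s\le t}\psi^{t-s}e_s$ we get
\[
\sum_{t<M}|x_t|^2=\sum_{s=0}^Mc_s|e_s|^2+2\sum_{s<t}\psi^{t-s}c_t\langle e_t,e_s\rangle .
\]
Hence $-U'_\ell=\mu_\ell+\zeta_\ell$, with
\[
\mu_\ell=\frac1Q\sum_{s=0}^Mc_s|e_s|^2,\qquad
\zeta_\ell=\frac2Q\sum_{s<t}\psi^{t-s}c_t\langle e_t,e_s\rangle+\frac{c_0'z_0+\bar c\,'z}Q\,U_\ell-2\bar c\,U_\ell^2 .
\]
We have $0\le\mu_\ell\le C$, and exchangeability gives $\Ex[\mu_\ell\mid z]=(c_0z_0+\bar cz)/Q=1$. By \eqref{eq:inv} and the orthogonality above, the first two terms of $\zeta_\ell$ are centred, with second moments at most $C/d_\ell$. The last term is bounded, and its absolute value has mean at most $C/(Md_\ell)$. This completes the proof.
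\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Use the single block $x_t=T_\ell(t)$, $0\le t\le N_0$, and set
\[
F_\ell(\psi)=\log\sum_{t=0}^{N_0}|e_t(\psi)|^2 .
\]
Let $\tphi$ be a measurable minimizer of $\sum_\ell d_\ell F_\ell(\psi_\ell)$ over the compact set $\tV\cap[-\rho_1,\rho_1]^L$. By \eqref{eq:comp}, $|F''_\ell|\le C$. With the residuals evaluated at $\phi_\ell$, we have
\[
F_\ell(\phi_\ell+y)-F_\ell(\phi_\ell)=\log(1-2u_\ell y+w_\ell y^2),
\]
where, in this proof,
\[
u_\ell=\frac{Q\,U_\ell(\phi_\ell)}{\sum_t|e_t|^2},\qquad w_\ell=\frac{\sum_{t<N_0}|x_t|^2}{\sum_t|e_t|^2}\le C .
\]
The ratio $Q/\sum_t|e_t|^2$ is a bounded function of the norms of the residuals. By \eqref{eq:inv} and Lemma \ref{lem:block}, the $u_\ell$ are centred and uncorrelated, and $\Ex u_\ell^2\le C/(N_0d_\ell)$.

For a small $\eta=\eta(\rho)\in(0,1/8)$, let $\mathcal B_\ell=\{|u_\ell|>\eta\}\cup\{w_\ell<1/8\}$. Since $\sum_{t<N_0}|e_t|^2\le4\sum_{t<N_0}|x_t|^2$, the inequality $w_\ell<1/8$ forces $|e_{N_0}|^2>\frac12\sum_{t\ge1}|e_t|^2$. At most one index can have this property, so by exchangeability it has probability at most $1/N_0$. Thus $\Pr(\mathcal B_\ell)\le C/N_0$.

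Outside $\mathcal B_\ell$, for $|\phi_\ell+y|\le\rho_1$ (so that $|y|\le2$),
\[
\log(1-2u_\ell y+w_\ell y^2)=\log(1+w_\ell y^2)+\log\Big(1-\frac{2u_\ell y}{1+w_\ell y^2}\Big)
\ge\frac{y^2}{12}-2u_\ell y-C\eta y^2 .
\]
Choose $\eta$ small enough, and use Taylor's formula on $\mathcal B_\ell$. In all cases we obtain
\begin{equation}\label{eq:contrast}
\frac{y^2}{16}-C\mathbf 1_{\mathcal B_\ell}\,y^2\le F_\ell(\phi_\ell+y)-F_\ell(\phi_\ell)+2u_\ell y\le Cy^2 .
\end{equation}

The minimization splits into one problem for each $\ell\le k$ and one problem on $V_2$. For $\ell\le k$, \eqref{eq:contrast} gives $|\delta_\ell|\le32|u_\ell|$ outside $\mathcal B_\ell$.

For the problem on $V_2$, restrict all sequences to $\ell>k$. Let $\Pi_2$ be the projection onto $V_2$ for the norm $\|\cdot\|$, and let $\pi_\ell$ be its diagonal entries. Then $\sum_\ell\pi_\ell\le k$, and $d_\ell v_\ell^2\le\pi_\ell\|v\|^2$ for every $v\in V_2$. The point $\phi^\circ=\Pi_2\phi$ satisfies $\|\phi^\circ-\phi\|\le N^{-1/2}$, so it is admissible for large $N$. Put $v=\tphi-\phi^\circ\in V_2$. Comparing the criterion at $\tphi$ and at $\phi^\circ$ by means of \eqref{eq:contrast} yields
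\[
\frac{\|v\|^2}{32}\le2\|\Pi_2u\|\,\|v\|+C_2\Big(\sum_{\ell>k}\pi_\ell\mathbf 1_{\mathcal B_\ell}\Big)\|v\|^2+\frac CN ,
\]
with $C_2=C_2(\rho)$. Moreover, $\Ex\|\Pi_2u\|^2=\sum_{\ell>k}\pi_\ell d_\ell\Ex u_\ell^2\le Ck/N_0$.

Let $\Omega_1$ be the event that no $\mathcal B_\ell$ with $\ell\le k$ occurs and that $C_2\sum_{\ell>k}\pi_\ell\mathbf 1_{\mathcal B_\ell}\le1/64$. By Markov's inequality, $\Pr(\Omega_1^c)\le Ck/N_0\le C/\lambda$. On $\Omega_1$ we have $\sum_{\ell>k}d_\ell\delta_\ell^2\le C\|\Pi_2u\|^2+C/N$. Since $d_\ell>k$ for $\ell>k$, it follows that
\[
\Ex\big[\|\delta\|^2\mathbf 1_{\Omega_1}\big]\le\frac{Ck}{N_0}\le\frac{C\lambda k}N,\qquad
\Ex\big[|\delta|^2\mathbf 1_{\Omega_1}\big]\le\frac C{N_0}\Big(1+\sum_{\ell\le k}\frac1{d_\ell}\Big)\le\frac{C\lambda^2}N .
\]
A further application of Markov's inequality gives \eqref{eq:pilot}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
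We realize all the variables on the space of a scalar Brownian motion $W$. Let $s_0=0$, and let $s_i$ be the first time after $s_{i-1}$ at which $|W(s)-W(s_{i-1})|=1$. Put $\epsilon_i=W(s_i)-W(s_{i-1})$ and $\tau_i=s_i-s_{i-1}$. By the strong Markov property and reflection, the signs $\epsilon_i$ and the times $\tau_i$ are all independent.

Using auxiliary randomness independent of $W$, draw $v_i$ from the conditional law of the $i$th term given the values $D_1,\dots,D_{i-1}$ already constructed. Set $D_i=\epsilon_iv_i$. By conditional symmetry, $(D_i)$ has the required law, and it is independent of $(\tau_i)$.

Let $v(s)=v_i$ on $(s_{i-1},s_i]$. This process is predictable once the auxiliary randomness is included in the initial $\sigma$-field. Define
\[
Y_u=\int_0^uv(s)\,\mathrm dW(s),\qquad\Sigma_u=\int_0^uv(s)^{\otimes2}\,\mathrm ds,\qquad u\le s_m .
\]
Then $Y_{s_m}=\sum_iD_i$ and $\Sigma_{s_m}=\Sigma$. Let $u^*$ be the minimum of $s_m$ and $\inf\{u:\|\Sigma_u\|_\op>\sigma^2\}$. For $y\in\reals^L$, the process
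\[
\exp\big(\mathrm i\langle y,Y_u\rangle+\tfrac12y^\top\Sigma_uy\big),
\]
stopped at $u^*$, is a bounded martingale with mean one. Hence $Y_{u^*}+(\sigma^2I-\Sigma_{u^*})^{1/2}\gamma$ has characteristic function $\exp(-\sigma^2|y|^2/2)$. On the event $\{\|\Sigma\|_\op\le\sigma^2\}$ we have $u^*=s_m$, and this Gaussian vector coincides with the one in the statement.
\end{proof}

In the last two proofs, $\mathcal A_j$ is the $\sigma$-field generated by the observations up to the end of block $j$ and by the rotations and exit times attached to the blocks $1,\dots,j$. We write $\Ex_j$ for conditional expectation given $\mathcal A_{j-1}$, and $X_j$ for $X_j^R$ when $R$ is the identity.

\begin{proof}[Proof of Lemma \ref{lem:true}]
Everything is evaluated at $\phi$. Rotating the innovations of block $j$ by some $R\in SO(3)^M$ leaves $p_j$ unchanged and replaces $X_j^{R^{j,i}}$ by $X_j^{R^{j,i}R}$. If $R$ is Haar distributed, the $R^{j,i}R$, $1\le i\le r$, are independent Haar elements. By \eqref{eq:inv}, the vectors $\xi_{j,1},\dots,\xi_{j,r}$ are therefore exchangeable given $\mathcal A_{j-1}$.

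Interchange the two halves of the list $\xi_{j,1},\dots,\xi_{j,2^a}$. This changes the sign of $D_{j,a}$ and preserves $D_{j,a'}$ for every $a'>a$. Conditional symmetry follows, and so does the orthogonality of the $D_{j,a}$ under $\Ex_j$.

By exchangeability, $\Ex_j(\xi_{j,1}-\bar\xi_{j,q})^{\otimes2}\preceq\Ex_j\xi_{j,1}^{\otimes2}$. Using $0\le\chi\le1$, then \eqref{eq:orbit}, and then Lemma \ref{lem:block}(iii) together with \eqref{eq:pilot}, we get
\[
\sum_a\Ex_jD_{j,a}^{\otimes2}
\preceq\frac N{J^2}\Big(1+\frac C\lambda\Big)\Ex_jX_j^{\otimes2}
\preceq\frac N{J^2M}\Big(1+\frac C\lambda\Big)\Pi .
\]
Let $\Sigma_j=\sum_a\min(\tau_{j,a},2\lambda)D_{j,a}^{\otimes2}$. Since $\Ex\tau=1$ and $JM\ge(1-2/\lambda)N$, we have
\[
\sum_j\Ex_j\Sigma_j\preceq(1+C/\lambda)\Pi .
\]
Next, $|f|\le\beta$ gives
\[
|D_{j,a}|\le C\sqrt N\beta/J\le C\lambda^8\sqrt{k/N}\le C\lambda^{-3}.
\]
Hence $\|\Sigma_j\|_\op\le Cq\lambda^{-5}\le C\lambda^{-4}$, and $\sum_j\Ex_j\Sigma_j^2\preceq C\lambda^{-4}\Pi$. Apply \eqref{eq:freedman} to the matrices $\Sigma_j-\Ex_j\Sigma_j$ on the range of $\Pi$, with $x=1/\lambda$. For a suitable $C_0$, this gives
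\[
\Pr\Big(\Big\|\sum_j\Sigma_j\Big\|_\op>1+\frac{C_0}\lambda\Big)\le2k\,e^{-\lambda^2/C}\le\frac C\lambda,
\]
because $k\le N\le e^\lambda$. Finally, $\Sigma=\sum_j\Sigma_j$ unless one of the $Jq\le N$ exit times exceeds $2\lambda$. This has probability at most $CNe^{-2\lambda}\le C/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
The function $\chi$ is $(1/\beta)$-Lipschitz, and $\nabla f(x)=\chi(x)I-\chi(x)^3x^{\otimes2}/\beta^2$. Thus $f$ is $1$-Lipschitz, $\nabla f$ is $(C/\beta)$-Lipschitz, and $\|\nabla f(x)-I\|_\op\le C|x|/\beta$.

Fix a block and omit the index $j$ from $X$, $p$ and $\xi$. Parts (i) and (ii) of Lemma \ref{lem:block} give, for all data,
\begin{equation}\label{eq:two}
|X^R(\tphi)-X^R(\phi)|\le C\|\delta\|,\qquad\Ex_R|X^R(\tphi)-X^R(\phi)|^2\le C|\delta|^2 .
\end{equation}
In particular, $|p(\tphi)-p(\phi)|\le C|\delta|/\beta$. Since $|f|\le\beta$ and $|\delta|\le\|\delta\|$,
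\begin{equation}\label{eq:det}
|\xi_i(\tphi)-\xi_i(\phi)|\le C\|\delta\|\le C\lambda^{-9},\qquad1\le i\le r .
\end{equation}
This yields the second claim, because $\Ex\mathcal E^2\le CJq\,NJ^{-2}\lambda^{-18}\le C\lambda^{-13}$.

For the first claim we prove that
\begin{equation}\label{eq:bias}
\big|\Ex_j[\xi_i(\tphi)-\xi_i(\phi)]-\mathbf 1_{i=1}\Pi h\big|\le C\lambda^{-2}N^{-1/2}.
\end{equation}
By \eqref{eq:pilot}, each of the quantities
\begin{equation}\label{eq:small}
|\delta|\sqrt k/\beta,\qquad|\delta|/M,\qquad|\delta|\,\|\delta\|,\qquad\|\delta\|/\beta
\end{equation}
is at most $\lambda^{-2}N^{-1/2}$. Call an error negligible if it is bounded by $C$ times their sum.

By \eqref{eq:orbit}, \eqref{eq:inv} and \eqref{eq:two}, we have $\Ex_j|X^{R^{j,i}}(\tphi)|\le C\sqrt k$ for every $i$. Replacing $p(\tphi)$ by $p=p(\phi)$ in $\xi_i(\tphi)$ therefore changes its mean by at most $C|\delta|\sqrt k/\beta$, which is negligible.

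Let $i\ge2$. We have $\Ex_RX^R(\psi)=0$ for every $\psi$, and
\[
\big|(f(y)-y)-(f(x)-x)\big|\le C(|x|+|y|)\,|y-x|/\beta .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:orbit} and \eqref{eq:two},
\[
\big|\Ex_R\big[f(X^R(\tphi))-f(X^R(\phi))\big]\big|\le C|\delta|\sqrt k/\beta .
\]
Since $p$ does not depend on $R^{j,i}$, this proves \eqref{eq:bias} for $i\ge2$.

Let $i=1$ and write $X=X(\phi)$. Products of sequences are taken coordinatewise. Taylor's formula and Lemma \ref{lem:block} give
\[
X(\tphi)-X=\Pi(\mu h)+\Pi(\zeta h)+\varrho,\qquad|\varrho|^2\le C\sum_\ell d_\ell\delta_\ell^4\le C|\delta|^2\|\delta\|^2 .
\]
The second-order remainder in the expansion of $f$ at $X$ is at most $C\|\delta\|^2/\beta$. Up to a negligible error, the conditional mean in \eqref{eq:bias} thus equals
\begin{equation}\label{eq:terms}
\Ex_j\big[p^{-1}\nabla f(X)\,\Pi(\mu h)\big]+\Ex_j\big[p^{-1}\nabla f(X)\,\Pi(\zeta h)\big].
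\end{equation}

Both $p$ and $\mu$ are unchanged when the innovations of the block are rotated. By \eqref{eq:inv}, in the first term of \eqref{eq:terms} we may replace $\nabla f(X)$ by
\[
\Ex_R\nabla f(X^R)=pI-\beta^{-2}\,\Ex_R\big[\chi(X^R)^3(X^R)^{\otimes2}\big].
\]
By \eqref{eq:orbit}, the subtracted matrix has operator norm at most $C/\beta^2$. Since $\Ex_j\mu_\ell=1$ and $|\mu h|\le C\|\delta\|$, the first term of \eqref{eq:terms} equals $\Pi h$ up to a negligible error.

For the second term, Lemma \ref{lem:block}(iii) gives $|\Ex_j(\zeta h)|\le C|\delta|/M$ and $\Ex_j|\zeta h|^2\le C|\delta|^2$. Also, $\Ex_j\|p^{-1}\nabla f(X)-I\|_\op^2\le Ck/\beta^2$. By the Cauchy--Schwarz inequality, this term is at most $C|\delta|(1/M+\sqrt k/\beta)$ in norm, which is negligible. This proves \eqref{eq:bias}.

Finally, use \eqref{eq:S} and split the contribution of each block to $S(\tphi)-S(\phi)$ into its conditional mean and a martingale difference. By \eqref{eq:bias}, the conditional means add up to $\sqrt N\Pi h$ with an error at most $C\lambda^{-2}$. By \eqref{eq:det}, the sum of the martingale differences has $L^2$ norm at most $C\sqrt{N/J}\,\lambda^{-9}\le C\lambda^{-7}$. The first claim follows.
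\end{proof}

\end{document}
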